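# Autobidder's Dilemma Beyond First-Price Auctions: The Optimal Bayesian Price of Anarchy with Randomized Bidding

Claude

*Autonomous unpublished manuscript*

## Abstract

First-price auctions are efficient when each value-maximizing autobidder uses one deterministic bid multiplier, and their guarantee falls to $1/2$ as autobidders distinguish finer slices of the market. A natural question is whether a better mechanism can avoid this loss.

In this paper, we determine the optimal Bayesian price of anarchy for large numbers $n$ of bidders. Each bidder has one private value multiplier in $[1,H]$ per slice, types are independent across bidders, and bidders may randomize subject to a return-on-spend constraint in expectation. The mechanism does not know the prior, lets bidders avoid paying, and has finite message sets (or compact ones with continuous outcomes). It is otherwise arbitrary: it may couple the auctions, discriminate among bidders, and ask them about the prior. With one slice, the optimal price of anarchy tends to $3/4$ as $n,H\to\infty$. With two or more slices, it is $1/2+\Theta(1/\log n)$ whenever $2n^2\le H\le n^{O(1)}$.

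## 1 Introduction

Advertisers increasingly delegate bidding to autobidders, which maximize value subject to a return-on-spend (RoS) constraint [Aggarwal et al., 2019, Balseiro et al., 2021a]. An autobidder that saves money in one auction will spend it in another, even on an item that someone else values far more. As a result, the price of anarchy (PoA) is $1/2$ in both second-price auctions [Aggarwal et al., 2019] and first-price auctions [Deng et al., 2022, Liaw et al., 2023].

In first-price auctions, the loss depends on how sophisticated the autobidders are. A single deterministic multiplier per bidder yields optimal welfare [Deng et al., 2021]. Deng et al. [2024a] observe empirically that welfare declines when bidders use separate multipliers on finer *slices* of the market. Deng et al. [2024b] call this the autobidder's dilemma. They give a welfare guarantee that weakens as slices are subdivided, and point to a phase transition between one slice and two.

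These results concern one auction format, so they leave open whether the platform can design the dilemma away. Mehta [2022] and Liaw et al. [2023] show that broad classes of auctions cannot beat $1/2$ with many bidders. However, their auctions (1) sell each item separately and (2) are anonymous and monotone in the bids. A platform is bound by neither restriction. Since the inefficiency comes from moving money between auctions, the obvious remedies are ones that link the auctions, such as account-level fees, throttling, and bidder-specific prices. We study the best guarantee when all such remedies are available.

### 1.1 Our Results

A platform that knows all values can simply allocate efficiently. We therefore measure sophistication by what an autobidder knows beyond the platform's predictions, namely one private multiplier in $[1,H]$ for each of $s$ slices. Types are independent across bidders. As in Deng et al. [2022], bidders may randomize and RoS holds in expectation. We optimize the Bayes–Nash PoA over all prior-free mechanisms that offer a free message and have finite message sets, or compact message sets with continuous outcomes. Theorem 1 shows the following.

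- *With one slice, the optimal PoA is $3/4$.* In every market with at least three bidders, some mechanism guarantees $3/4-\varepsilon$ in every equilibrium. For large $n$ and $H$, there is a market where none guarantees $3/4+\varepsilon$.

- *With two or more slices, the optimal PoA is $1/2+\Theta(1/\log n)$, provided $2n^2\le H\le n^{O(1)}$.* Thus the phase transition survives optimal design, and no mechanism in this class improves on first-price auctions by a constant. The optimal rate is attained by first-price auctions with paid participation tiers.

The main difficulty is that we must exhibit a bad equilibrium of a mechanism about which we know almost nothing. We let an adversary adjust the prior in response to the bidders' strategies, while the bidders respond to the prior. A fixed point gives a prior and an exact bad equilibrium together.

### 1.2 Further Related Work

The closest impossibility results are those of Mehta [2022] and Liaw et al. [2023]. They cover far fewer mechanisms, but need only complete information and deterministic bids, so neither their results nor ours imply the other. Our hard markets borrow their use of uncontested auctions to fund overbidding. Deng et al. [2021] and Balseiro et al. [2021b] improve efficiency using accurate advice about values, and Balseiro et al. [2021a] study optimal mechanisms with known priors. Deng et al. [2022, 2025] describe randomized best responses in first-price auctions through concave envelopes, an idea that our one-slice mechanism also uses.

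Mechanisms that ask agents about the prior appear in Choi and Kim [1999] and Caillaud and Robert [2005]. The revelation principle loses generality when the prior is unknown [Feng and Hartline, 2018], so impossibility results for truthful mechanisms do not suffice for our purpose. Feng et al. [2021] prove a bound for non-truthful mechanisms that sell to one buyer using a sample. Our adversary plays a role similar to the fictitious price-setting player of Arrow and Debreu [1954].

## 2 Preliminaries

**Markets and slices.** A market has $n$ bidders and $m$ single-item auctions, partitioned into $s$ slices. Bidder $i$ has a public base value $w_{i,j}\ge0$ in auction $j$, with $|w_i|=\sum_j w_{i,j}>0$. It also has a private type $t_i\in[1,H]^s$, and its value in auction $j$ is
$$v_{i,j}=t_{i,\mathrm{slice}(j)}\cdot w_{i,j}.$$
RoS targets are absorbed into values. Thus $s=1$ describes an advertiser whose only private information is its target. A *prior* is a product of Borel distributions, one for each bidder's type. The bidders know the prior.

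**Mechanisms.** A mechanism gives each bidder a compact metric space $M_i$ of messages. It maps message profiles continuously to allocation probabilities $x_{i,j}\ge 0$, with $\sum_i x_{i,j}\le1$, and to expected payments $p_i\in\mathbb R$. Continuity is automatic when the message sets are finite. Each bidder must have a *free message*, under which its payment is never positive. The mechanism may depend on the entire market, including $w$ and $H$, but not on the prior.

**Constrained value maximizers.** Each type chooses a distribution over messages to solve
$$\max\ \mathsf{val}\quad\text{s.t.}\quad \mathsf{val}\ge\mathsf{pay}.$$
Here $\mathsf{val}$ and $\mathsf{pay}$ are its expected value and payment, conditional on its type. A strategy is *feasible* if it meets the constraint, and *strictly feasible* if $\mathsf{val}>\mathsf{pay}$.

**Equilibria and price of anarchy.** In an equilibrium, almost every type of each bidder best responds. Write $\mathsf{wel}=\mathbb E\sum_{i,j}v_{i,j}x_{i,j}$ and $\mathsf{opt}=\mathbb E\sum_j\max_i v_{i,j}$. The optimal price of anarchy is
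$$\mathsf{PoA}^*(n,H,s)=\inf_{\text{markets}}\ \sup_{\text{mechanisms}}\ \inf_{\text{priors, equilibria}}\ \frac{\mathsf{wel}}{\mathsf{opt}},$$
where the markets have parameters $n,H,s$. The mechanisms we construct have an equilibrium under every prior.

**Properties of best responses.** We use two facts.

**Fact 1.** *Suppose a type has a strictly feasible strategy, and its best response has value $V$. Then for some $\rho\in[0,1)$, the best response is supported on messages maximizing $\mathsf{val}-\rho\cdot\mathsf{pay}$, and this maximum equals $(1-\rho)V$.*

*Proof.* By Slater's condition, there is $\lambda\ge0$ such that the best response maximizes $\mathsf{val}+\lambda(\mathsf{val}-\mathsf{pay})$ and satisfies $\lambda(\mathsf{val}-\mathsf{pay})=0$. Take $\rho=\lambda/(1+\lambda)$. $\square$

Following Milgrom and Weber [1985], we represent a strategy for a type distribution $D$ as a joint distribution of type and message with first marginal $D$. These distributions form a convex, compact, metrizable set in the weak topology. Call a type *regular* if it has a strictly feasible strategy or its optimal value is $0$.

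**Fact 2.** *Let the distribution of the other bidders' messages depend continuously on a parameter $\omega$ in a metric space. Suppose that for every $\omega$, $D$-almost every type is regular. Then the set $\mathsf{BR}(\omega)$ of strategies under which $D$-almost every type best responds is nonempty and convex, and $\mathsf{BR}$ has a closed graph.*

*Proof.* Nonemptiness follows from the measurable maximum theorem [Aliprantis and Border, 2006, Theorem 18.19]. Let $b(\omega,t)$ be the supremum value of the strictly feasible strategies of type $t$, or $0$ if there are none. It is lower semicontinuous in $\omega$. For a regular type it equals the optimal value, because mixing in a little of a strictly feasible strategy makes any feasible strategy strictly feasible. Hence $\sigma\in\mathsf{BR}(\omega)$ if and only if
$$\int f(t)(\mathsf{val}-\mathsf{pay})\,d\sigma\ge0\ \text{ for all continuous }f\ge0,\qquad\text{and}\qquad \int\mathsf{val}\,d\sigma\ge\int b(\omega,t)\,dD.$$
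The left sides are linear in $\sigma$ and jointly continuous in $(\omega,\sigma)$. The last integral is lower semicontinuous in $\omega$ by Fatou's lemma. This gives convexity and the closed graph. $\square$

The Kakutani–Fan–Glicksberg theorem states that a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values. With Fact 2, it shows that an equilibrium exists whenever every type has a strictly feasible strategy regardless of what the others do.

## 3 Optimal PoA with Non-Uniform Autobidders

We first reduce impossibility for arbitrary mechanisms to a finite system of inequalities about one bidder. We then state the main result and discuss its implications.

### 3.1 The Leakiness Condition

**Definition 1** (Star market). A star market has one *common* auction and $n$ *private* auctions. Only bidder $i$ values private auction $i$. All bidders have the same base value for their own private auction, and the same base value for the common auction. We describe a type by its values $(K,R)$ for these two auctions, respectively.

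**Definition 2** (Test family). Let $0<\gamma\le\varepsilon\le1/4$ and $n\ge2/\varepsilon^2$. A test family is a finite set of types $e=(K_e,R_e)$, each of which remains a valid type when multiplied by any $\tau\in[1,1+\gamma]$. It consists of:

- a *strong* type $\top$, with $R_\top=1$ and $K_\top\le\varepsilon^3$;
- an *idle* type $\bot$, with $R_\bot\le\varepsilon$ and $K_\bot\le\varepsilon/n$;
- one or more *raiders* $\ell$, with $R_\ell\le1/2$ and $K_\ell\ge2/(\varepsilon n)$.

**Definition 3** (Leakiness). Assign to each type $e$ of a test family a triple $(a_e,x_e,p_e)\in[0,1]^2\times\mathbb R$, representing its private allocation, common allocation, and payment. Let $U_e=K_ea_e+R_ex_e$. The assignment is *stable* if for every $e$:

- (S1) $p_e\le(1+\gamma)U_e$;
- (S2) every convex combination $(a,x,p)$ of the assigned triples with $K_ea+R_ex\ge p$ satisfies $K_ea+R_ex\le U_e$.

For $L\in[1,2]$, the family is *$L$-leaky* if every stable assignment with $x_\top\ge\varepsilon^3$ has a raider $\ell$ with
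$$K_\ell+x_\ell\ge L\cdot U_\ell.$$

Intuitively, $K_\ell+x_\ell$ is the welfare that the raider's private item and its share of the common item could have produced. The mechanism faces a choice for each bidder:

- It can deny the common item to the bidder's strong type. This is costly if that type is likely.
- It can serve the strong type. Then a raider can imitate the strong type with small probability, paying with surplus from its private auction. This is costly if the raider is likely.

A designer who knows the prior can serve a few bidders and deny the rest. We show that a prior-free mechanism cannot escape in this way.

**Proposition 1.** *If a star market has an $L$-leaky test family, then every mechanism has a prior and an equilibrium with $\mathsf{wel}\le(1/L+12\varepsilon)\,\mathsf{opt}$.*

*Proof.* Let $\bar q=1/(\varepsilon^2n)\le1/2$. The adversary chooses $B\in[0,1/\varepsilon]$ and, for each bidder $i$, a number $q_i\in[0,\bar q]$ and a distribution $\alpha_i$ over raiders. These choices define a prior. Bidder $i$ is strong with probability $q_i$, is raider $\ell$ with probability
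$$f_{i,\ell}=\frac{B\alpha_{i,\ell}}{nK_\ell},$$
and is idle otherwise. This is well defined because $\sum_\ell f_{i,\ell}\le1/2$. The type is then multiplied by an independent $\tau$, uniform on $[1,1+\gamma]$. Note that $\sum_{i,\ell}f_{i,\ell}K_\ell=B$.

For every $i$ and $e$, including types of probability zero, let $\sigma_{i,e}$ be a strategy for the random type $\tau e$. The state $\omega=(\sigma,q,\alpha,B)$ ranges over a compact convex set and determines the message distributions continuously. Let $(a_{i,e},x_{i,e},p_{i,e})$ be the expected outcome of $\sigma_{i,e}$, averaged over $\tau$, and let $U_{i,e}=K_ea_{i,e}+R_ex_{i,e}$. Map $\omega$ to the set of states $\omega'$ in which:

1. each $\sigma'_{i,e}$ is a best response at $\omega$;
2. each $q_i'$ maximizes $q_i'(\varepsilon^3-x_{i,\top})$;
3. each $\alpha_i'$ maximizes $\sum_\ell\alpha'_{i,\ell}(K_\ell+x_{i,\ell}-LU_{i,\ell})/K_\ell$;
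4. $B'$ maximizes $B'(1/\varepsilon-\sum_iq_i)$.

If $\tau e$ has a feasible strategy of positive value, that strategy is strictly feasible for every larger $\tau$. So at most one $\tau$ is irregular, and Fact 2 applies to rule 1. The other rules maximize linear functions with continuous coefficients. The correspondence therefore has a fixed point. Its strategies form an equilibrium for its prior.

At this fixed point, each bidder's triples are stable. Property (S1) follows by averaging the RoS constraints. For (S2), a strategy feasible for $e$ is feasible for every $\tau e$ with $\tau\ge1$, and all these types rank allocations in the same way.

We now bound the welfare. By rule 2, $q_i>0$ implies $x_{i,\top}\le\varepsilon^3$. So, before scaling by $\tau$, strong types contribute at most $n\bar q\cdot2\varepsilon^3=2\varepsilon$. Idle types contribute at most $\varepsilon$ in private auctions and $\varepsilon$ in the common auction. Writing $U=\sum_{i,\ell}f_{i,\ell}U_{i,\ell}$, we get
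$$\mathsf{wel}\le(1+\varepsilon)(U+4\varepsilon).\tag{1}$$

Next we claim that
$$LU\le(1+\varepsilon)B+1.\tag{2}$$
If $\sum_iq_i>1/\varepsilon$, rule 4 gives $B=0$, so $U=0$. Otherwise, at most $\varepsilon n$ bidders have $x_{i,\top}<\varepsilon^3$, because each such bidder has $q_i=\bar q$. For these bidders the maximum in rule 3 is at least $-1$, since $LU_{i,\ell}\le2K_\ell+x_{i,\ell}$. For all others it is nonnegative by leakiness. Summing over bidders and multiplying by $B/n$ gives
$$B+\sum_{i,\ell}f_{i,\ell}x_{i,\ell}-LU\ge-\varepsilon B.$$
The middle sum is at most $1$ because there is one common item. This proves (2).

Finally, $\mathsf{opt}\ge B+1-\exp(-\sum_iq_i)$. Either $\sum_iq_i\ge1/\varepsilon$, or rule 4 gives $B=1/\varepsilon$. In both cases, $\mathsf{opt}\ge(1-\varepsilon)(B+1)$. Together with (1) and (2), this yields
$$\frac{\mathsf{wel}}{\mathsf{opt}}\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\frac1L+5\varepsilon\Big)\le\frac1L+12\varepsilon.\qquad\square$$

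### 3.2 Efficiency under Optimal Mechanisms

**Theorem 1** (Optimal PoA by number of slices). *In the model of Section 2, the following hold for absolute constants $c,C>0$.*

1. *For all $n\ge3$ and $H\ge1$, we have $\mathsf{PoA}^*(n,H,1)\ge3/4$. Moreover,*
$$\lim_{n,H\to\infty}\mathsf{PoA}^*(n,H,1)=\frac34.$$
2. *For all $s\ge2$, all sufficiently large $n$, and all $H\ge2n^2$,*
$$\frac12+\frac{c}{\log(nH)}\ \le\ \mathsf{PoA}^*(n,H,s)\ \le\ \frac12+\frac{C}{\log n}.$$

The guarantees are Lemmas 1 and 2 in Appendix A. The matching impossibility results are Lemmas 3 and 4, which use Proposition 1. We now discuss what the theorem means.

**The dilemma survives optimal design.** A second private multiplier lowers the best asymptotic guarantee from $3/4$ to $1/2$, and further slices do not change the limit. As in Deng et al. [2024b], this compares worst-case guarantees. It does not say that refinement reduces welfare in every market.

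**First-price auctions are asymptotically optimal.** The argument of Deng et al. [2022] carries over to Bayesian equilibria. Truthful bidding is always feasible, so welfare covers the items whose highest value exceeds the winning bid. Revenue, which is at most welfare, covers the rest. First-price auctions therefore guarantee $1/2$. With two or more slices and $H\ge2n^2$, coupling auctions, discriminating among bidders, and eliciting the prior together add only $O(1/\log n)$.

**The role of randomized bidding.** Our proofs of these limits use randomized deviations. With one slice, randomization is what lowers the guarantee from $1$ to $3/4$: a bidder can usually underbid and occasionally overbid. We do not determine the optimal PoA for deterministic bidders with several slices, or for designers who know the prior. The following example shows that a second slice causes some loss even then.

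Bidder 2 has values $(0,2)$ for two items. Bidder 1 has values $(2,3)$ with probability $3/4$ and $(6,1)$ otherwise, so $\mathsf{opt}=23/4$. In any equilibrium of any mechanism, let the first type receive $(a,x)$, and let the second receive $x'$ of item 2. The welfare losses in the two cases are at least $\Delta=2(1-a)+(1-x)$ and $x'$, respectively. If $a<1/2$, then $\Delta>1$. Otherwise $6a+x\ge2a+3x$, so the second type can afford to imitate the first, which forces $6+x'\ge6a+x$. Either way $3\Delta+x'\ge1$. The expected loss is thus at least $1/4$, and $\mathsf{wel}/\mathsf{opt}\le22/23$.

## A Proof of Theorem 1

Throughout, let $A=\sum_j\max_iw_{i,j}$. Every prior has $\mathsf{opt}\ge A>0$, and every type has total value at most $HA$.

**Lemma 1.** *For every market with $s=1$ and $n\ge3$, and every $\varepsilon>0$, there is a mechanism such that under every prior an equilibrium exists and every equilibrium has $\mathsf{wel}\ge(3/4-\varepsilon)\,\mathsf{opt}$.*

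*Proof.* The mechanism learns the competition each bidder faces from the other bidders' forecasts. It then sells the bidder about $3/4$ of what randomized first-price bidding could obtain. Fix a small $\eta\in(0,1)$.

*Messages.* Bidder $i$ submits a report $\hat t_i\in[0,H]$ and a multiplier $\theta_i\in[0,H]$. For each $i'\ne i$, it also submits a distribution on $[0,H]$, with CDF $F_{i,i'}$, as a forecast of $\theta_{i'}$. Forecasts carry the weak topology.

The *provisional winner* of auction $j$ maximizes $\theta_iw_{i,j}+\xi_{i,j}$, where the $\xi_{i,j}$ are independent exponentials with mean $\eta$. Let $G_{i,j}(\boldsymbol\theta)>0$ be the probability that this is bidder $i$. Forecasts are graded by the quadratic rule of Matheson and Winkler [1976]:
$$\mathsf{score}_i=1-\frac1{(n-1)H}\sum_{i'\ne i}\int_0^H\big(F_{i,i'}(u)-\mathbf 1[\theta_{i'}\le u]\big)^2du\ \in[0,1].$$
The score is continuous, and the true distributions uniquely maximize its expectation.

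*Supply curves.* For each pair $i\ne i'$, designate a third bidder. Let $\nu_i$ be the product over $i'\neq i$ of the designated bidders' forecasts of $\theta_{i'}$. It does not depend on $i$'s message. Dropping the index $i$ from the following functions, define
$$y(\theta)=\sum_jw_{i,j}\,\mathbb E_{\boldsymbol\theta_{-i}\sim\nu_i}G_{i,j}(\theta,\boldsymbol\theta_{-i}).$$
This function is positive, continuous, and strictly increasing. Let $g$ be the greatest convex minorant of $1/y$ on $[0,H]$, and let $X=1/g$. Then $g$ is nonincreasing and $y(t)\le X(t)\le y(H)\le|w_i|$. Define $\theta^*(t)\in[t,H]$ and $z(t)$ by
$$y(\theta^*(t))=\max\Big\{y(t),\frac34X(t)\Big\},\qquad z(t)=\frac{1-\eta}{\frac43g(t)+\eta e^{-t}}.$$
The function $1/z$ is strictly convex and decreasing, and $z(t)\le(1-\eta)y(\theta^*(t))$. Taking convex minorants is nonexpansive in the supremum norm, so all these functions are jointly continuous in $(t,\nu_i)$. By compactness, $z\ge z_{\min}>0$ over all bidders, reports, and forecasts.

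*Allocation and payment.* Choose $0<\kappa\le\eta/n$ with $\kappa|w_i|<z_{\min}$ for all $i$. Let $\overline{\mathsf{score}}_i$ be the expected score when the others' multipliers are drawn from $\nu_i$ and $i$ forecasts them correctly. Put $\tilde z(t)=z(t)-\kappa|w_i|\overline{\mathsf{score}}_i>0$, and set
$$x_{i,j}=\kappa\,\mathsf{score}_i+(1-\eta)G_{i,j}(\boldsymbol\theta)\cdot\min\Big\{1,\frac{\tilde z(\hat t_i)}{(1-\eta)y(\theta_i)}\Big\}\cdot\Big(1-\frac{|\theta_i-\theta^*(\hat t_i)|}{H}\Big),$$
$$p_i=\hat t_i\sum_jw_{i,j}x_{i,j}.$$
These rules are continuous, and $\sum_ix_{i,j}\le n\kappa+1-\eta\le1$. A message with $\hat t_i=0$ and $\theta_i=H/2$ is free and always has positive value. Hence equilibria exist and Fact 1 applies.

*Every equilibrium is truthful.* Let $Q$ denote the expectation of $\sum_jw_{i,j}x_{i,j}$ under a message of bidder $i$. By Fact 1, type $t$ uses only messages maximizing $(t-\rho\hat t)Q$. The maximum is positive, so each such message maximizes $Q$ given its report.

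A bidder's forecasts affect its own outcome only through its score. Thus all forecasts are almost surely correct, and $\nu_i$ is the true distribution of $\boldsymbol\theta_{-i}$. With correct forecasts,
$$Q=\kappa|w_i|\overline{\mathsf{score}}_i+\min\{(1-\eta)y(\theta),\tilde z(\hat t)\}\cdot\big(1-|\theta-\theta^*(\hat t)|/H\big).$$
This is uniquely maximized at $\theta=\theta^*(\hat t)$, where it equals $z(\hat t)$.

Take a supporting line of $1/z$ at $t$, with slope $-\zeta\le0$. For $\hat t\ne t$, strict convexity gives $1/z(\hat t)>1/z(t)+\zeta(t-\hat t)$, that is,
$$z(t)>z(\hat t)+\zeta z(t)\cdot(t-\hat t)z(\hat t).$$
The RoS constraint says $\mathbb E[(t-\hat t)z(\hat t)]\ge0$. So truthful reporting, which is feasible, is strictly better than every other feasible distribution of reports. Almost surely, then, $\hat t_i=t_i$ and $\theta_i=\theta_i^*(t_i)\ge t_i$.

*Welfare.* Let $c_{i,j}=\max_{i'\ne i}(\theta_{i'}w_{i',j}+\xi_{i',j})-\xi_{i,j}$, which is independent of $t_i$. Bidder $i$ is the provisional winner when $c_{i,j}<\theta_iw_{i,j}$, and every other bidder's value is at most $c_{i,j}+\xi_{i,j}$. Therefore
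$$\mathsf{opt}\le\sum_i\mathbb E\,\Gamma_i(t_i)+nm\eta,\qquad \Gamma_i(t)=\sum_j\mathbb E\big[\mathbf 1[c_{i,j}<\theta_i^*(t)w_{i,j}]\max\{tw_{i,j},c_{i,j}\}\big].$$
Splitting according to whether $c_{i,j}<tw_{i,j}$, and writing $\theta^*=\theta^*(t)$, gives
$$\Gamma(t)\le t\,y(t)+\theta^*\big(y(\theta^*)-y(t)\big).$$

We claim that $\Gamma(t)\le tX(t)$. This is immediate if $\theta^*=t$. Otherwise $y(t)<y(\theta^*)=\frac34X(t)$. Then $g(t)<1/y(t)$, so $t$ lies in an interval $(t_1,t_2)$ on which $g$ is affine, with $g=1/y$ at both endpoints. Since $y(\theta^*)<X(t)\le y(t_2)$, we have $\theta^*<t_2$. Let $r=t/t_2$. Then
$$\frac1{X(t)}\ge\frac{t_2-t}{t_2-t_1}\cdot\frac1{y(t_1)}\ge\frac{1-r}{y(t)}.$$
Consequently,
$$\Gamma(t)\le t_2\Big(\frac34X(t)-(1-r)y(t)\Big)\le t_2X(t)\Big(\frac34-(1-r)^2\Big)\le t_2X(t)\,r=tX(t),$$
where the last inequality is $(r-1/2)^2\ge0$.

Finally, $z(t)\ge\frac34X(t)(1-\eta)/(1+\eta A)$, because $X(t)\le A$. Hence
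$$\mathsf{wel}=\sum_i\mathbb E[t_iz_i(t_i)]\ge\frac34\cdot\frac{1-\eta}{1+\eta A}\,(\mathsf{opt}-nm\eta).$$
Since $\mathsf{opt}\ge A$, a sufficiently small $\eta$ works for all priors. $\square$

**Lemma 2.** *For every market with $n\ge2$, there is a mechanism with finite message sets such that under every prior an equilibrium exists and every equilibrium has $\mathsf{wel}\ge(1/2+\Omega(1/\log(nH)))\,\mathsf{opt}$.*

*Proof.* Let $N$ be the least positive integer with $2^N-1\ge128nHN$, so that $N=O(\log(nH))$. Set
$$\varepsilon=\frac1{16N},\qquad\eta=\frac\varepsilon8,\qquad\phi=\frac{\varepsilon A}{8n}.$$
For $h=0,\dots,N$, tier $h$ has admission probability $a_h=1-\varepsilon+\varepsilon h/N$ and fee $\phi_h=(2^h-1)\phi$. Note that $\phi_N\ge HA$.

Each bidder chooses a tier and, for each slice, a multiplier in $\eta\mathbb Z\cap[0,H]$. Its bids are its base values times these multipliers. With probability $\eta$, all items go to a uniformly random bidder and nobody pays. Otherwise, each bidder pays its fee and is admitted independently with its tier's probability. The admitted bidders then compete in first-price auctions, with ties broken uniformly. Tier $0$ with zero bids is free and strictly feasible, so equilibria exist and Fact 1 applies.

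Fix an equilibrium and a best-responding type $t$ of bidder $i$. Divide its expected values and payments by $1-\eta$. Let $V$ be its resulting equilibrium value, $f$ its expected fee, and $\rho$ its parameter from Fact 1. In the auction branch, let $P_{i,j}$ be the highest admitted competing bid, or $0$ if there is none. Define
$$S=\sum_j\mathbb E\big[(v_{i,j}-\eta w_{i,j}-P_{i,j})^+\big]\le HA.$$
We will show that
$$S\le(1-\varepsilon)V+f+\phi.\tag{3}$$

Let $\Phi$ be the maximum over allowed bid vectors $b$ of $\sum_j(v_{i,j}-\rho b_j)\Pr[i\text{ wins }j\mid i\text{ is admitted}]$. At tier $h$, the maximum of $\mathsf{val}-\rho\cdot\mathsf{pay}$ is $a_h\Phi-\rho\phi_h$, plus a nonnegative constant from the lottery.

To bound $\Phi$, we adapt the random deviation of Syrgkanis and Tardos [2013]. Draw $u\in[0,1]$ with density $\lambda/(1-\rho u)$, where $\lambda$ is the normalizing constant, and round the multipliers $ut$ down to the grid. If admitted, the bidder wins $j$ whenever $uv_{i,j}-\eta w_{i,j}>P_{i,j}$, and each win contributes at least $(1-\rho u)v_{i,j}$. Integrating gives $\Phi\ge\lambda S$. By convexity of $u\mapsto1/(1-\rho u)$,
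$$\frac1\lambda\le\frac12\Big(1+\frac1{1-\rho}\Big)=\frac{1-\rho/2}{1-\rho}.$$
Comparing with tier $0$ gives $(1-\rho)V\ge(1-\varepsilon)\lambda S$, and so
$$(1-\varepsilon)S\le(1-\rho/2)V.\tag{4}$$

If $\rho\ge4\varepsilon$, then (4) gives $S\le(1-\varepsilon)V$, which implies (3). Suppose instead that $\rho<4\varepsilon\le1/4$, so $\lambda\ge1/2$. Any tier $h<N$ that the type uses is at least as good as tier $h+1$, so
$$\frac\varepsilon N\Phi\le\rho(\phi_{h+1}-\phi_h)\le4\varepsilon(\phi_h+\phi).$$
Thus $\phi_h+\phi\ge S/(8N)=2\varepsilon S$. This also holds for $h=N$, since $\phi_N\ge S$. Hence $f+\phi\ge2\varepsilon S$. By (4), $(1-\varepsilon)V\ge(1-2\varepsilon)S$, and adding the two bounds proves (3).

In every realization of the auction branch,
$$\max_iv_{i,j}\le(\text{winning bid in }j)+\eta\max_iw_{i,j}+\sum_i(v_{i,j}-\eta w_{i,j}-P_{i,j})^+,$$
where the winning bid is $0$ if nobody is admitted. By the RoS constraints, the expected sum of winning bids is at most $\sum_i\mathbb E[V_i-f_i]$. Summing over $j$ and applying (3),
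$$\mathsf{opt}\le(2-\varepsilon)\frac{\mathsf{wel}}{1-\eta}+\eta A+n\phi\le(2-\varepsilon)\frac{\mathsf{wel}}{1-\eta}+\frac\varepsilon4\mathsf{opt}.$$
Therefore $\mathsf{wel}/\mathsf{opt}\ge(1-3\varepsilon/8)/(2-\varepsilon)\ge1/2+\varepsilon/16$. $\square$

**Lemma 3.** $\limsup_{n,H\to\infty}\mathsf{PoA}^*(n,H,1)\le3/4$.

*Proof.* Fix $L\in[1,4/3)$ and $\varepsilon\in(0,1/4]$. Choose $\delta\in(0,\varepsilon]$ with $(1/2+2\delta)L<2-L$. Put $\gamma=\delta$, $h=2/(\varepsilon\delta n)$, and $R_0=\varepsilon^2\delta/2$.

Consider the one-slice star market with private base value $hR_0$, common base value $R_0$, and any $H\ge2/R_0$. Its types include $(hR,R)$ for all $R\in[R_0,2]$, and we index them by $R$. Take $R=1$ as the strong type, $R=R_0$ as the idle type, and $R\in\{\delta,1/2\}$ as the raiders. For large $n$, this is a test family. We show that it is $L$-leaky.

Consider a stable assignment with $x_1\ge\varepsilon^3$. Write $z_R=a_R+x_R/h$, so that $U_R=hRz_R$ and $z_1\ge\varepsilon^3/h$. If $z_\delta\le1/L$, then $K_\delta\ge LU_\delta$ and we are done.

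Otherwise, let $\beta=1/2+2\delta\le1$. Mix the triples of types $\delta$ and $1$ with weights proportional to $\beta/z_\delta$ and $(1-\beta)/z_1$. The mixture $(a,x,p)$ has $z=a+x/h$ satisfying
$$\frac1z=\frac\beta{z_\delta}+\frac{1-\beta}{z_1}\le\beta L+\frac h{\varepsilon^3}\le2-L$$
for large $n$. By (S1),
$$p\le(1+\delta)hz(\beta\delta+1-\beta)\le(1+\delta)(1/2-\delta)hz\le hz/2.$$
So type $1/2$ can afford the mixture, and (S2) gives $(2-L)z_{1/2}\ge1$. Since $a_{1/2}\le1$,
$$K_{1/2}+x_{1/2}\ge h\big(z_{1/2}-\tfrac12\big)\ge\tfrac12Lhz_{1/2}=LU_{1/2}.$$
The family is therefore $L$-leaky, and Proposition 1 gives the bound $1/L+12\varepsilon$. Letting $L\to4/3$ and $\varepsilon\to0$ proves the lemma. $\square$

**Lemma 4.** *For $s\ge2$, sufficiently large $n$, and $H\ge2n^2$, we have $\mathsf{PoA}^*(n,H,s)\le1/2+O(1/\log n)$.*

*Proof.* Take the star market whose positive base values all equal $n^{-2}$. The private auctions form one slice and the common auction forms another. Any further slices contain auctions that nobody values. Every pair in $[n^{-2},2]^2$ is then a type. Set
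$$N=\lfloor\tfrac12\log_2n\rfloor,\qquad\varepsilon=\frac{100}N,\qquad\gamma=\frac1n.$$
Let $\top=(n^{-2},1)$ and $\bot=(n^{-2},n^{-2})$, and take the raiders
$$K_\ell=\frac{2^\ell}{\varepsilon n},\qquad R_\ell=\frac8\ell,\qquad\ell=32,\dots,N.$$
For large $n$ this is a test family, and $K_\ell\le1/(\varepsilon\sqrt n)$. By Proposition 1, it suffices to show that the family is $(2-\varepsilon)$-leaky.

Suppose instead that a stable assignment has $x_\top\ge\varepsilon^3$ and $K_\ell+x_\ell<(2-\varepsilon)U_\ell$ for every raider. Define
$$y_\ell=U_\ell/K_\ell,\qquad\xi_\ell=x_\ell/K_\ell,\qquad d_\ell=1-(1-\varepsilon)y_\ell.$$
We have $1+\xi_\ell<(2-\varepsilon)y_\ell$ and $y_\ell\le1+R_\ell\xi_\ell$, with $R_\ell\le1/4$. These imply
$$\xi_\ell<\min\{2,2y_\ell\},\qquad y_\ell\le1+2R_\ell\le\tfrac32,\qquad y_\ell-\xi_\ell>d_\ell.\tag{5}$$
We will show that imitation forces $y_N$ above its bound in (5).

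Fix $\ell<N$ and drop the subscript $\ell$. Write $R_{\ell+1}=R-\Delta$, where $0<\Delta\le8/\ell^2$. Raider $\ell+1$ values the triple of raider $\ell$ at
$$V=2Ka+(R-\Delta)x=K\big(2y-(R+\Delta)\xi\big).$$
By (S1), this exceeds the triple's payment by at least
$$S=V-(1+\gamma)Ky=K\big((1-\gamma)y-(R+\Delta)\xi\big).$$
By (5) and $2(R+\Delta)+\gamma<1$, we have $0\le S\le3K/2$.

Raider $\ell+1$ can spend this surplus by occasionally imitating the strong type. Mix the triples of $\ell$ and $\top$ with weights proportional to $1$ and $\pi=S/((1+\gamma)U_\top)$. Since $\pi p_\top\le S$, raider $\ell+1$ can afford the mixture. Hence (S2) gives
$$2Ky_{\ell+1}\ge\frac{V+(R-\Delta)\pi x_\top}{1+\pi}.$$
Because $\varepsilon^3\le x_\top\le U_\top\le x_\top+n^{-2}$,
$$\pi\le\frac{3}{2\varepsilon^4\sqrt n},\qquad\pi x_\top\ge\frac{S}{(1+\gamma)(1+n^{-2}\varepsilon^{-3})}.$$
The quantities $\pi$, $\gamma$, and $n^{-2}\varepsilon^{-3}$ are all $o(N^{-2})$, uniformly in $\ell$ and in the assignment. Also $V/K$ and $S/K$ are at most $3$. So for large $n$,
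$$\begin{aligned}
2y_{\ell+1}&\ge2y-(R+\Delta)\xi+(R-\Delta)\big(y-(R+\Delta)\xi\big)-\frac4{\ell^2}\\
&=2y+R(y-\xi)-\Delta(y+\xi)-(R^2-\Delta^2)\xi-\frac4{\ell^2}\\
&\ge2y+\frac{8d_\ell}\ell-\frac{28+128+4}{\ell^2},
\end{aligned}$$
where the last line uses (5). It follows that
$$d_{\ell+1}\le\Big(1-\frac{4(1-\varepsilon)}\ell\Big)d_\ell+\frac{80}{\ell^2}.$$
The coefficient of $d_\ell$ lies in $[0,1-2/\ell]$. Thus $d_\ell\le80/\ell$ implies
$$d_{\ell+1}\le\frac{80}\ell-\frac{80}{\ell^2}\le\frac{80}{\ell+1}.$$
Since $d_{32}\le1$, induction gives $d_N\le80/N$. But (5) gives
$$d_N\ge1-(1-\varepsilon)\Big(1+\frac{16}N\Big)\ge\varepsilon-\frac{16}N=\frac{84}N,$$
a contradiction.

The family is therefore $(2-\varepsilon)$-leaky. By Proposition 1, every mechanism has a prior and an equilibrium with
$$\frac{\mathsf{wel}}{\mathsf{opt}}\le\frac1{2-\varepsilon}+12\varepsilon=\frac12+O\Big(\frac1{\log n}\Big).\qquad\square$$
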